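# On the optimal error constant for approximating convex bodies using multiobjective optimization with auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex body in $\mathbb R^q$ can be approximated by solving an associated multiobjective convex program with $q+1$ linear objectives. Löhne, Zhao and Shao showed that a tolerance $\varepsilon$ for this program gives the tight error bound $\varepsilon\sqrt{q^2+q-1}$. We determine how far the bound can be lowered by changing the program. We consider bodies in the unit ball and admit $q+1$ affine objectives with values in $[-1,1]$, $k$ auxiliary variables and arbitrary additional convex constraints, all chosen independently of the body. For $2\le k\le q$, the best error constant that the tolerance guarantees is $q/\sqrt{k(k+\log q)}$, up to absolute factors. It is exactly $q$ for $k=0$ and of order $q$ for $k=1$. In this setting, a dimension-free bound is therefore possible if and only if the number of auxiliary variables is at least proportional to $q$.

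## 1 Introduction

Let $X$ be a convex body and let $G$ be a linear map onto $\mathbb R^q$, where $q\ge2$. The *convex projection problem* asks for a polyhedral approximation of $Y:=\{Gx\mid x\in X\}$. Following [11, 15], it can be solved by means of the multiobjective convex program

$$\min\ \begin{pmatrix}Gx\\-e^TGx\end{pmatrix}\quad\text{s.t.}\quad x\in X,\tag{MOCP}$$

where $e$ is the all-one vector. Löhne, Zhao and Shao [12] proved that the primal and the dual Benson type algorithm, applied to (MOCP) with tolerance $\varepsilon$, yield approximations with Hausdorff error

$$d_H(Y_{approx},Y)\le\varepsilon\sqrt{q^2+q-1}.\tag{1}$$

They also showed that equality can occur. A better bound for these algorithms thus requires a different associated program. We ask how much can be gained in this way without increasing the number of objectives.

The question needs a normalization, because multiplying the objectives by a large number is the same as lowering the tolerance. We assume that $Y$ lies in the Euclidean unit ball $B$ and that every objective takes its values in $[-1,1]$. A *lifting* is a compact convex set

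$$K\subseteq B\times[-1,1]^{q+1}$$

whose projection to the first factor is $B$. It assigns to every instance the program

$$\min\ z\quad\text{s.t.}\quad x\in X,\ (Gx,z)\in K.\tag{MOCP$_K$}$$

We say that $K$ has *$k$ auxiliary variables* if $\dim K\le q+k$. In this case $z$ is an affine function of $Gx$ and $k$ further real variables. Nonlinear convex objectives are covered as well, at the cost of one epigraph variable each. Dividing the last objective of (MOCP) by $\sqrt q$ gives a lifting with $k=0$, for which the argument of [12] yields the constant $q+O(\sqrt q)$.

Let $\mu(q,k)$ be the infimum of all $\mu$ such that, for some lifting with $k$ auxiliary variables, every tolerance $\varepsilon$ guarantees an error of at most $\mu\varepsilon$ on every instance. The precise definition is given in Section 2. We show that

$$\mu(q,0)=q,\qquad \frac{q-1}{7}\le\mu(q,1)\le q.$$

Our main result is that there are absolute constants $c,C>0$ with

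$$c\,\frac{q}{\sqrt{k(k+\log q)}}\ \le\ \mu(q,k)\ \le\ C\,\frac{q}{\sqrt{k(k+\log q)}}\qquad(2\le k\le q).\tag{2}$$

So one auxiliary variable does not change the order in (1), while two gain a factor of order $\sqrt{\log q}$. For $\log q\le k\le q$ the optimal constant has order $q/k$. The upper bound holds for all tolerances and uses only linear additional constraints. The lower bound holds for each sufficiently small tolerance, even if the lifting is adapted to that tolerance.

Two restrictions should be noted. The lower bounds concern what follows from the stopping guarantee, and a particular run of an algorithm may do better. Moreover, we count variables and not constraints. Our liftings are partly obtained by a probabilistic argument, and we make no claim about running times.

The closest earlier work besides [12] is that of Kováčová and Rudloff [8], who obtained dimension-dependent multipliers between the tolerances of the projection problem and of (MOCP). Both papers keep the associated program fixed. Algorithms that treat the projection problem directly are given in [9], and convergence rates of Benson type algorithms are studied in [1, 2]. Our proofs use the estimates of widths by Kashin [7] and by Garnaev and Gluskin [5], and the restricted invertibility principle [3, 16]. The idea of using a few extra dimensions to remove the large coordinates of a vector is familiar from Kashin representations [13].

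Section 2 contains the definitions and the known results that we need. The lower bounds are proved in Section 3. Section 4 constructs liftings that match them, and Section 5 concludes.

## 2 Preliminaries

We put $p:=q+1$ and

$$\Delta:=\{w\in\mathbb R^p_+\mid e^Tw=1\},\qquad H:=\{z\in\mathbb R^p\mid e^Tz=0\}.$$

A norm without index is Euclidean, and logarithms are natural. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$, and $\mathbb R^I$ for the vectors supported in an index set $I$. The letters $c,C,C_1,\dots$ denote positive absolute constants, where $c$ and $C$ may change from line to line.

For a lifting $K$ and a nonempty compact convex set $Y\subseteq B$, the *upper image* of (MOCP$_K$) is

$$\mathcal P(Y):=\{z\mid\exists y\in Y:\ (y,z)\in K\}+\mathbb R^p_+.$$

On termination, both Benson type algorithms provide a *finite $\varepsilon$-infimizer*, see [10] and [12, Sections 3 and 4]. This is a finite set of points $(y^i,z^i)\in K$ with $y^i\in Y$ and

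$$\mathcal P(Y)+\varepsilon e\subseteq\operatorname{conv}\{z^i\}+\mathbb R^p_+.$$

The polytope $Y':=\operatorname{conv}\{y^i\}$ is the resulting inner approximation of $Y$. It satisfies

$$\mathcal P(Y)+\varepsilon e\subseteq\mathcal P(Y').\tag{3}$$

Accordingly, let $E_K(\varepsilon)$ be the supremum of $d_H(Y',Y)$ over all nonempty compact convex sets $Y'\subseteq Y\subseteq B$ satisfying (3), and define

$$\mu(q,k):=\inf_{\dim K\le q+k}\ \sup_{\varepsilon>0}\ \frac{E_K(\varepsilon)}{\varepsilon}.$$

Admitting such general pairs does not change the constant. Indeed, given a pair with (3) and $\varepsilon'>\varepsilon$, replace $Y$ by a small closed neighborhood in $B$ and take a fine finite net of $K\cap(Y'\times\mathbb R^p)$. By compactness of $K$, this gives a convex body and a finite $\varepsilon'$-infimizer with error at least $d_H(Y',Y)$. The data $X$ and $G$ play no further role.

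If $\dim K\le q+k$ with $k\le p$, there are $A\in\mathbb R^{p\times q}$, $b\in\mathbb R^p$ and a $k$-dimensional subspace $V\subseteq\mathbb R^p$ such that

$$z\in Ay+b+V\qquad\text{for all }(y,z)\in K.\tag{4}$$

This relation remains true when $V$ is enlarged. For $y\in B$ and $w\in\mathbb R^p$ we set

$$F(y,w):=\min\{w^Tz\mid(y,z)\in K\}.$$

**Proposition 1.** *For a lifting $K$ satisfying (4), the following statements hold.*

1. *$F(\cdot,w)$ is convex and lower semicontinuous, $F(y,0)=0$, and $|F(y,w)-F(y,w')|\le\|w-w'\|_1$.*
2. *If $x\in V^\perp$, then $F(y,w+x)=F(y,w)+x^T(Ay+b)$ and $\|A^Tx\|\le\|x\|_1$.*
3. *Inclusion (3) holds if and only if $\min_{Y'}F(\cdot,w)\le\min_YF(\cdot,w)+\varepsilon$ for all $w\in\Delta$.*
4. *$E_K(\varepsilon)\ge\varepsilon/2$ for $0<\varepsilon\le1$.*

*Proof.* The first statement holds because $K$ is compact and convex and $\|z\|_\infty\le1$ on $K$. For $x\in V^\perp$ we have $x^Tz=x^T(Ay+b)$ on $K$. In particular, this affine function of $y$ has modulus at most $\|x\|_1$ on $B$, which gives the second statement. The third follows by separation.

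For the last one, let $t:=\varepsilon/2$ and fix $(0,z^0)\in K$. If $(y,z)\in K$, then $((1-t)y,(1-t)z+tz^0)\in K$ and $(1-t)z+tz^0\le z+\varepsilon e$. So (3) holds for $Y=B$ and $Y'=(1-t)B$. ∎

We recall two known results. For integers $1\le m<n$ let

$$\Lambda(m,n):=\max\left\{1,\sqrt{\frac{m}{1+\log(n/m)}}\right\}.$$

**Theorem 2** ([5, 7], see also [4, Chapter 10]). *Let $1\le m<n$.*

1. *There is a subspace of $\mathbb R^n$ of dimension at most $m$ whose $\ell_\infty$-distance from every $x$ with $\|x\|\le\Lambda(m,n)$ is at most $C$.*
2. *Every subspace of $\mathbb R^n$ of codimension at most $m$ contains some $x\neq0$ with $\|x\|_1\le C\Lambda(m,n)\|x\|$.*

The next statement is the restricted invertibility theorem in the form of [16], applied to an orthogonal projection with parameter $1/2$.

**Theorem 3** ([3, 16]). *Let $W\subseteq\mathbb R^p$ be a subspace of dimension at least $p/3$. There is an index set $I$ with $|I|\ge\lfloor p/12\rfloor$ such that $\|\Pi_Wx\|\ge\|x\|/\sqrt{12}$ for all $x\in\mathbb R^I$.*

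For an integer $s\ge0$, at most $2^s\binom{p+s}{s}$ vectors in $\mathbb Z^p$ have $\ell_1$-norm at most $s$. Consequently,

$$|\{x\in\mathbb Z^p\mid\|x\|_1\le s\}|\le(12p/s)^s\qquad\text{for all real }s\in(0,p].\tag{5}$$

For $2\le k\le q$ we use the abbreviations

$$R:=p/k,\qquad L:=\log R,\qquad\lambda:=\Lambda(k,p).$$

The phrase "$R$ is large" means that $R\ge R_0$ for a suitable absolute constant $R_0$. Since $L=\log p-\log k$ and $\log k\le k/2$, for large $R$ we have

$$c\sqrt{k(k+\log q)}\le\lambda\sqrt{kL}\le C\sqrt{k(k+\log q)}.\tag{6}$$

## 3 Lower bounds for the approximation error

We begin with $k\le1$. The following lemma is known. Its proof is a trace argument of the kind used by Gluskin and Litvak [6].

**Lemma 4.** *Let $m,n\ge1$ and let $a^1,\dots,a^{n+m}\in\mathbb R^n$ have norm at most one. Then some unit vector $d$ satisfies $d^Ta^i\ge-m/n$ for all $i$.*

*Proof.* Otherwise $\operatorname{conv}\{a^i\}$ contains a ball of radius $r>m/n$ about the origin. So the $a^i$ span $\mathbb R^n$, and $-ra^i=\sum_jM_{ij}a^j$ for a stochastic matrix $M$. Thus $-r$ is an eigenvalue of $M$ of multiplicity at least $n$. All eigenvalues have modulus at most one, whence $0\le\operatorname{tr}M\le m-nr<0$, a contradiction. ∎

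**Proposition 5.** *We have $\mu(q,0)=q$ and $(q-1)/7\le\mu(q,1)\le q$.*

*Proof.* Let the rows of $A$ be the vertices of a regular simplex inscribed in $B$, and let $K=\{(y,Ay)\mid y\in B\}$. Under (3), each $y\in Y$ has some $y'\in Y'$ with $A(y'-y)\le\varepsilon e$. These inequalities describe a regular simplex centered at the origin with inradius $\varepsilon$, so $\|y'-y\|\le q\varepsilon$. This proves both upper bounds.

Let $K$ be any lifting with $k=0$. The rows of $A$ in (4) have norm at most one, and Lemma 4 gives a unit vector $d$ with $Ad\ge-e/q$. For $\varepsilon\le1/q$, the set $Y'=\{0\}$ and the segment $Y=[0,q\varepsilon d]$ satisfy (3). Hence $E_K(\varepsilon)\ge q\varepsilon$.

Now let $k=1$ and $V=\mathbb Rv$. The fiber of $K$ over $y$ is a segment with endpoints $z^\pm(y)=Ay+b+s_\pm(y)v$, where $s_-$ is convex and $s_+$ is concave. Choose $y^0\in\frac13B$ at which both functions are differentiable. Each component of $z^\pm$ is convex or concave on $B$ with values in $[-1,1]$, so its gradient at $y^0$ has norm at most $3$.

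The derivatives of $z^+$ and $z^-$ at $y^0$ agree on a subspace of dimension $q-1$. By Lemma 4 with $m=2$, this subspace contains a unit vector $d$ along which all components have derivative at least $-6/(q-1)$. For small $\varepsilon$ and $\delta:=(q-1)\varepsilon/7$ we obtain

$$z^\pm(y^0)\le z^\pm(y^0+td)+\varepsilon e\qquad(0\le t\le\delta).$$

So (3) holds for $Y'=\{y^0\}$ and $Y=[y^0,y^0+\delta d]$. ∎

For larger $k$ the idea is as follows. If the error is small, then near any point the functions $F(\cdot,w)$ must have subgradients of a certain size in approximately every direction. These subgradients lie close to a limited number of translated images of sections of $\Delta$ under $A^T$. The next lemma makes this precise.

**Lemma 6.** *Let $K$ satisfy (4) with $\dim V=m$. Let $0<\theta\le1/10$, and suppose that $E_K(\varepsilon)<\delta\le\theta^6$. Then one can assign to every unit vector $\nu\in\mathbb R^q$ data*

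$$t_\nu>\varepsilon/\delta,\qquad w^\nu\in\Delta,\qquad x^\nu\in V^\perp\ \text{ with }\ \|x^\nu\|_1\le3,$$

*and partition the unit sphere into at most $(5/\theta^5)^m\exp(52\theta q)$ classes, such that any $\nu,\nu'$ in the same class satisfy*

$$\|(w^\nu-x^\nu)-(w^{\nu'}-x^{\nu'})\|_1\le\theta^5,\tag{7}$$

$$\|(t_\nu\nu+A^Tx^\nu)-(t_{\nu'}\nu'+A^Tx^{\nu'})\|\le5\theta.\tag{8}$$

*Proof.* Apply the volume bound for nets in the $m$-dimensional quotient of $\ell_1^p$ by $V^\perp$. It gives $w^1,\dots,w^N\in\Delta$ with $N\le(5/\theta^5)^m$ such that every $w\in\Delta$ satisfies

$$\|w-w^j-x\|_1\le\theta^5/2\quad\text{for some }j\text{ and some }x\in V^\perp.\tag{9}$$

Necessarily $\|x\|_1\le3$. Put $f_j:=F(\cdot,w^j)$.

*Step 1: a point with few approximate subgradients.* For $y\in\frac14B$, let $U_j(y)$ consist of all $u\in11B$ for which there is $y^*$ with $\|y^*-y\|\le\theta^3$ and

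$$f_j(\bar y)\ge f_j(y^*)+u^T(\bar y-y^*)-\theta^5\qquad\text{for all }\bar y\in B.\tag{10}$$

The graph of $U_j$ is compact. We estimate its volume using Minty's parametrization [14]. The proximal map

$$P_j(v):=\operatorname*{argmin}_{\bar y\in B}\left(\theta f_j(\bar y)+\tfrac12\|\bar y-v\|^2\right)$$

is $1$-Lipschitz. If (10) holds and $v=y^*+\theta u$, then the minimized function exceeds its value at $y^*$ by at least $\frac12\|\bar y-y^*\|^2-\theta^6$. Hence $\|P_j(y^*+\theta u)-y^*\|\le\sqrt2\,\theta^3$. For $u'\in U_j(y)+\theta B$ and $v:=y+\theta u'$ it follows that

$$\|v\|\le\tfrac14+12\theta,\qquad\|P_j(v)-y\|\le\theta^2+4\theta^3.$$

Substituting $v$ for $u'$ and integrating first over $y$, we get

$$\begin{aligned}\int_{\frac14B}\operatorname{vol}(U_j(y)+\theta B)\,dy&\le\theta^{-q}\operatorname{vol}\big((\tfrac14+12\theta)B\big)\operatorname{vol}\big((\theta^2+4\theta^3)B\big)\\&\le\exp(52\theta q)\operatorname{vol}(\tfrac14B)\operatorname{vol}(\theta B).\end{aligned}$$

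So there is $y^0\in\frac14B$ with

$$\sum_j\operatorname{vol}(U_j(y^0)+\theta B)\le N\exp(52\theta q)\operatorname{vol}(\theta B).$$

Choose a maximal $2\theta$-separated subset $Z_j$ of each $U_j(y^0)$. Then $\sum_j|Z_j|\le N\exp(52\theta q)$.

*Step 2: a test instance for each direction.* Given a unit vector $\nu$, put

$$Y':=y^0+\tfrac14(B-\nu),\qquad Y:=\operatorname{conv}(Y'\cup\{y^0+\delta\nu\}).$$

Both sets lie in $\frac34B$, and $d_H(Y',Y)=\delta>E_K(\varepsilon)$. By Proposition 1 there is $w\in\Delta$ with

$$\min_YF(\cdot,w)<\min_{Y'}F(\cdot,w)-\varepsilon.$$

Let $y^*$ minimize $F(\cdot,w)$ on $Y'$. There is a subgradient $\bar u$ at $y^*$ with $\bar u^T(y-y^*)\ge0$ for all $y\in Y'$. Since $|F(\cdot,w)|\le1$ on $B$, we have $\|\bar u\|\le8$. The subgradient inequality on $Y$ forces

$$\bar u^T(y^0+\delta\nu-y^*)<-\varepsilon.$$

Thus $\bar u=-t\nu^*$ with $0<t\le8$ and a unit vector $\nu^*$, and $y^*=y^0+\frac14(\nu^*-\nu)$. The last display becomes

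$$t\left(\delta\,\nu^T\nu^*-\tfrac18\|\nu-\nu^*\|^2\right)>\varepsilon.$$

Therefore $t>\varepsilon/\delta$, $\|\nu-\nu^*\|\le3\theta^3$ and $\|y^*-y^0\|\le\theta^3$.

Choose $j$ and $x$ as in (9). By Proposition 1, the functions $F(y,w)$ and $f_j(y)+x^T(Ay+b)$ differ by at most $\theta^5/2$, and $\|A^Tx\|\le3$. Hence $u:=-t\nu^*-A^Tx$ satisfies (10) and belongs to $U_j(y^0)$.

Set $(t_\nu,w^\nu,x^\nu):=(t,w,x)$. The class of $\nu$ is given by $j$ and a point of $Z_j$ within distance $2\theta$ of $u$. Now (7) follows from (9), and (8) follows from $\|t\nu-t\nu^*\|\le24\theta^3\le\theta/2$. ∎

We can now prove the lower bound in (2).

**Theorem 7.** *Let $2\le k\le q$. Every lifting $K$ with $k$ auxiliary variables satisfies*

$$E_K(\varepsilon)\ge c\,\frac{q}{\sqrt{k(k+\log q)}}\,\varepsilon\qquad\text{for }0<\varepsilon\le\Big(\frac{k}{q+1}\Big)^{25}.$$

*Proof.* For bounded $R$ the claim follows from $E_K(\varepsilon)\ge\varepsilon/2$, so let $R$ be large. Put

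$$\theta:=R^{-4},\qquad\rho:=C_1\lambda\sqrt{kL}/p,\qquad\delta:=\varepsilon/\rho,$$

where $C_1\ge2$ is fixed in Step 3. Since $\lambda\sqrt{kL}\ge k/2$, we have $\rho\ge1/R$ and $\delta\le\theta^6$. In view of (6), it suffices to derive a contradiction from $E_K(\varepsilon)<\delta$. Under this assumption Lemma 6 applies. For a subspace of dimension $m\ge k$ it yields at most $R^{21m}$ classes, and $t_\nu>\rho$ for all $\nu$.

*Step 1: few singular values are small.* Take $V$ in (4) with $\dim V=k$, and consider a singular value decomposition of $A^T:V^\perp\to\mathbb R^q$. Note that $\dim V^\perp\le q$. Let $n$ be the number of singular values below

$$\sigma_0:=\sqrt k/R^2,$$

and let $W_0\subseteq\mathbb R^q$ be spanned by the corresponding $n$ left singular vectors. Then $\|\Pi_{W_0}A^Tx\|\le\sigma_0\|x\|$ for $x\in V^\perp$. We claim that $n\le27k$, and may assume $n\ge2$.

Refine the classes of Lemma 6 according to the vector obtained by rounding the entries of $kx^\nu$ toward zero. By (5), there are at most $R^{21k}(4R)^{3k}\le R^{25k}$ refined classes. The rounding changes $x^\nu$ by a vector of $\ell_\infty$-norm at most $1/k$ and $\ell_1$-norm at most $3$. So $\|x^\nu-x^{\nu'}\|\le4/\sqrt k$ within a refined class.

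If $\nu,\nu'\in W_0$ lie in the same refined class, projecting (8) onto $W_0$ gives

$$\rho\|\nu-\nu'\|\le\|t_\nu\nu-t_{\nu'}\nu'\|\le5\theta+4\sigma_0/\sqrt k\le5R^{-2}.$$

Hence $\|\nu-\nu'\|\le5/R$. The unit sphere of $W_0$ contains at least $(R/5)^{n-1}$ points with mutual distances greater than $5/R$. Thus $(R/5)^{n-1}\le R^{25k}$, and the claim follows.

Add the $n$ corresponding right singular vectors to $V$, and denote the orthogonal complement of the enlarged space by $W$. Then $W$ has codimension at most $28k$, and

$$\sigma_0\|x\|\le\|A^Tx\|\le\|x\|_1\qquad(x\in W).\tag{11}$$

*Step 2: many coordinates can be prescribed.* Split the singular vectors spanning $W$ at a median singular value $\sigma$. This gives orthogonal subspaces $W_+,W_-\subseteq W$, each of dimension at least $p/3$, such that

$$\|A^Tx\|\ge\sigma\|\Pi_{W_+}x\|\quad(x\in W),\qquad\|A^Tx\|\le\sigma\|x\|\quad(x\in W_-).$$

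Theorem 3 provides index sets $I_+$ for $W_+$ and $I$ for $W_-$, each of size at least $p/13$. The subspace $W\cap\mathbb R^{I_+}$ has codimension at most $28k$ in $\mathbb R^{I_+}$. By Theorem 2, it contains some $x\ne0$ with $\|x\|_1\le C\lambda\|x\|$. Therefore

$$\sigma\|x\|/\sqrt{12}\le\|A^Tx\|\le\|x\|_1\le C\lambda\|x\|,$$

and so $\sigma\le C\lambda$.

The restriction map $W_-\to\mathbb R^I$ is the adjoint of $\Pi_{W_-}:\mathbb R^I\to W_-$. Hence it has a right inverse of norm at most $\sqrt{12}$. For every nonempty $S\subseteq I$ we thus find $d^S\in W_-$ which agrees on $I$ with the indicator vector of $S$ and satisfies

$$0<\|A^Td^S\|\le C_2\lambda\sqrt{|S|}.$$

The constant $C_2$ does not depend on $C_1$.

*Step 3: nonnegativity of the weights.* Apply Lemma 6 to the enlarged space $W^\perp$. There are at most $R^{588k}$ classes. For $s:=\lceil900kL\rceil$ this number is less than $2^s$. Since $R$ is large, $s\le|I|/32$.

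For each $s$-element set $S\subseteq I$, consider $\nu:=A^Td^S/\|A^Td^S\|$ and write $w^S,x^S$ for the data assigned to $\nu$. We have $t_\nu\nu=\alpha_SA^Td^S$, where

$$\alpha_S\ge\frac{\rho}{C_2\lambda\sqrt s}\ge\frac{C_1}{31C_2\,p}\ge\frac{1000}{p}$$

for a suitable choice of $C_1$.

Suppose that the directions belonging to $S$ and $S'$ lie in the same class. By (8) and (11),

$$\|\alpha_Sd^S+x^S-\alpha_{S'}d^{S'}-x^{S'}\|_1\le5\theta\sqrt p/\sigma_0=5R^{-3/2}.$$

Together with (7), this gives

$$\|\alpha_Sd^S+w^S-\alpha_{S'}d^{S'}-w^{S'}\|_1\le6R^{-3/2}.\tag{12}$$

Fix $S'$ and let

$$T:=S'\cup\{i\in I\mid w_i^{S'}\ge500/p\}.$$

Then $|T|\le s+p/500\le|I|/16$. Since $w^S\ge0$, the vector in (12) is at least $500/p$ in every coordinate $i\in S\setminus T$. It follows that $|S\setminus T|\le k\le s/2$.

A random $s$-element subset of $I$ has at least half of its elements in $T$ with probability at most $2^s16^{-s/2}=2^{-s}$. Each class therefore accounts for a proportion of at most $2^{-s}$ of the sets $S$. This is impossible, as there are fewer than $2^s$ classes. ∎

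## 4 Tightness of the lower bound

We use the following sufficient condition for an error bound.

**Lemma 8.** *Let $K$ be a lifting and $\rho>0$. Suppose that for every $y\in B$ and every unit vector $\nu$ there are $z$ and $w\in\Delta$ such that $(y,z)\in K$ and*

$$w^T(z'-z)\ge\rho\,\nu^T(y-y')\qquad\text{for all }(y',z')\in K.\tag{13}$$

*Then $E_K(\varepsilon)\le\varepsilon/\rho$ for all $\varepsilon>0$.*

*Proof.* Let $Y'\subseteq Y$ satisfy (3), and let $y\in Y$ have distance $\delta>0$ from $Y'$. Choose a unit vector $\nu$ with $\nu^T(y-y')\ge\delta$ for all $y'\in Y'$, and take $z,w$ as in the assumption. By (3), there is $(y',z')\in K$ with $y'\in Y'$ and $z'\le z+\varepsilon e$. Hence $\varepsilon\ge w^T(z'-z)\ge\rho\delta$. ∎

From now on we identify $\mathbb R^q$ isometrically with $H$, so that $B$ is the unit ball of $H$. We improve the lifting $z=y$ in two ways. First, $y$ is multiplied by $\lambda$, and auxiliary variables move $\lambda y$ back into a cube of bounded size. Second, auxiliary variables select a linear function of $y$ that is added to all objectives. This relaxes the effect of the constraint $w\ge0$ and gains a further factor of order $\sqrt{kL}$.

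Let $2\le k\le q$ and let $R$ be large. Put

$$k_1:=\lfloor k/2\rfloor,\qquad k_2:=k-1-k_1,\qquad J:=\lfloor kL/100\rfloor.$$

Then $\lambda^2\le k\le J\le p$.

Let $V_1\subseteq H$ be spanned by $k_1$ vectors with disjoint supports. Each of them has $\lfloor p/(2k_1)\rfloor$ entries $1$, equally many entries $-1$, and zeros otherwise.

Let $V_2\subseteq\mathbb R^p$ be a subspace of dimension at most $k_2$ whose $\ell_\infty$-distance from every vector of norm at most $\lambda$ is at most $C$. For $k=2$ take $V_2=\{0\}$. For $k\ge3$ it exists by Theorem 2, since $k_2\ge k/4$. We set

$$V:=V_1+V_2+\mathbb Re,$$

so that $\dim V\le k$.

**Lemma 9.** *There is a set $\mathcal O\subseteq\lambda B$ with $|\mathcal O|\le R^{k/100}$ such that every $y\in B$ satisfies $\|\lambda y-o\|_\infty\le4$ for some $o\in\mathcal O$.*

*Proof.* Round the entries of $\lambda y/2$ toward zero to obtain $x\in\mathbb Z^p$, and let $o:=2\Pi_Hx$. Then $\|o\|\le\lambda$ and

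$$\|\lambda y-o\|_\infty=\|\Pi_H(\lambda y-2x)\|_\infty\le4.$$

Moreover, $\|x\|_1\le\|x\|^2\le\lambda^2/4$. If $\lambda=1$, then $x=0$. Otherwise $\lambda^2\le k/L$, and by (5) the number of possible vectors $x$ is at most $(12RL)^{k/L}\le\exp(2k)\le R^{k/100}$. ∎

**Lemma 10.** *There is a set $\mathcal G\subseteq H$ with $|\mathcal G|\le R^{k/50}$ and the following properties.*

1. *Every $g\in\mathcal G$ satisfies $\|g\|\le3\sqrt p$ and $\|\Pi_Vg\|\le3\sqrt J$.*
2. *For every $a\in\mathbb R^p$ with $\|a\|\le\sqrt J$ there is $g\in\mathcal G$ with $g\ge a-5e$.*

*Proof.* Let $\mathcal A$ be the set of nonnegative integer vectors of norm at most $\sqrt J$. They have $\ell_1$-norm at most $J$, so $|\mathcal A|\le(p+1)^J$. For every $a$ with $\|a\|\le\sqrt J$, rounding down the positive part gives $\bar a\in\mathcal A$ with $\bar a\ge a-e$.

Let $\zeta\in\mathbb R^p$ have independent exponentially distributed entries of mean one. Then $\mathbb E\|\zeta-e\|^2=p$ and $\mathbb E\|\Pi_V(\zeta-e)\|^2\le k$. By Markov's inequality, with probability at least $1/2$ both $\|\zeta-e\|\le2\sqrt p$ and $\|\Pi_V(\zeta-e)\|\le2\sqrt k$.

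Fix $\bar a\in\mathcal A$. The event $\zeta\ge\bar a$ has probability at least $\exp(-J)$. Conditionally on it, $\zeta-\bar a$ has the original distribution of $\zeta$. Hence, with probability at least $\frac12\exp(-J)$,

$$\zeta\ge\bar a,\qquad\|\zeta-e\|\le3\sqrt p,\qquad\|\Pi_V(\zeta-e)\|\le3\sqrt J.\tag{14}$$

Take $\lceil2\exp(J)(1+J\log(p+1))\rceil$ independent samples. By the union bound, with positive probability every $\bar a\in\mathcal A$ has a sample satisfying (14). We have $\log(p+1)\le1+L+\log k\le CJ$, and $J$ is large when $R$ is. So the number of samples is at most $\exp(2J)\le R^{k/50}$.

Let $\mathcal G$ consist of the vectors $g=\Pi_H\zeta=\Pi_H(\zeta-e)$ for those samples that satisfy the two norm bounds in (14). The first property holds because $e\in V$, so that $\Pi_V$ and $\Pi_H$ commute. The mean of the entries of such a sample is at most $4$. Thus $g\ge\zeta-4e$, which gives the second property. ∎

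Enumerate the pairs in $\mathcal O\times\mathcal G$ as $(o^j,g^j)$, $j=1,\dots,N$. Then $N\le R^{k/30}$. We attach well separated vectors to these pairs.

**Lemma 11.** *There are $\eta^1,\dots,\eta^N\in H$ such that*

$$\eta^j-o^j\in V,\qquad\|\eta^j\|_\infty\le C_3,\qquad\|\eta^j-\eta^l\|\ge\sqrt p\,R^{-1/8}\quad(j\ne l).$$

*Proof.* Choose $v^j\in V_2$ with $\|o^j-v^j\|_\infty\le C$, and put $\bar\eta^j:=\Pi_H(o^j-v^j)$. Then $\bar\eta^j-o^j\in V$ and $\|\bar\eta^j\|_\infty\le2C$.

Let $D:=\sqrt p\,R^{-1/8}$. The set $V_1\cap[-1,1]^p$ is a $k_1$-dimensional cube with edge length at least $\sqrt{p/k_1}$. A ball of radius $2D$ in $V_1$ has volume at most $(10D/\sqrt{k_1})^{k_1}$. So the cube contains a $2D$-separated set $Z$ with

$$|Z|\ge(R^{1/8}/10)^{k_1}\ge R^{k/30}\ge N,$$

where we used $k_1\ge k/3$.

Choose $\eta^j\in\bar\eta^j+Z$ successively. Each earlier vector has distance less than $D$ from at most one candidate, so a suitable candidate always remains. ∎

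We call a lifting *polyhedral* if it is the intersection of a polyhedron with $B\times\mathbb R^p$. Since $Y\subseteq B$, such a lifting adds only linear constraints to the given ones.

**Theorem 12.** *For $2\le k\le q$ there is a polyhedral lifting $K$ with $k$ auxiliary variables such that*

$$E_K(\varepsilon)\le C\,\frac{q}{\sqrt{k(k+\log q)}}\,\varepsilon\qquad\text{for all }\varepsilon>0.$$

*Proof.* Assume first that $R\ge R_0$. Fix a polytope $Q$ with $B\subseteq Q\subseteq2B$. Put $\tau:=1/(5+C_3)$ and $\xi^j:=\eta^j-o^j\in V\cap H$. For $j=1,\dots,N$ define

$$\begin{aligned}Q_j&:=\{y\in Q\mid\|\lambda y-o^j\|_\infty\le4\},\\ h_j(y)&:=\frac\tau p\left(\lambda(\eta^j-g^j)^Ty+\tfrac12\|\eta^j\|^2\right),\\ \Gamma_j(y)&:=\lambda y+\xi^j+h_j(y)\,e.\end{aligned}$$

We have $|h_j|\le C$ on $Q$, and $\Gamma_j(y)=(\lambda y-o^j)+\eta^j+h_j(y)e$. Hence $\|\Gamma_j(y)\|_\infty\le C_4$ on $Q_j$. Let

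$$K:=(B\times\mathbb R^p)\cap\operatorname{conv}\bigcup_{j=1}^N\big\{(y,\Gamma_j(y)/C_4)\mid y\in Q_j\big\}.$$

The polytopes $Q_j$ cover $B$ by Lemma 9, so $K$ is a polyhedral lifting. Every $(y,z)\in K$ satisfies $z-\lambda y/C_4\in V$, whence $\dim K\le q+k$.

We verify (13). Let $y\in B$, let $\nu\in H$ be a unit vector, and put $a:=\sqrt J\,\nu$. By Lemmas 9 and 10, there is $j$ with $y\in Q_j$ and $g^j\ge a-5e$. Set

$$z:=\Gamma_j(y)/C_4,\qquad w:=\frac1p\big(e+\tau(g^j-a-\eta^j)\big).$$

The choice of $\tau$ gives $w\ge0$. Since $g^j,a,\eta^j\in H$, we have $w\in\Delta$.

For any $l$ and $y'\in Q_l$ put

$$\Theta_l(y'):=\frac p\tau\,w^T\Gamma_l(y')+\lambda a^Ty'.$$

Inserting the definitions, we find

$$\begin{aligned}\Theta_l(y')={}&\lambda(g^j-\eta^j-g^l+\eta^l)^Ty'+(g^j-a)^T\xi^l+(\eta^j)^To^l\\&+\tfrac12\|\eta^l-\eta^j\|^2-\tfrac12\|\eta^j\|^2.\end{aligned}$$

In particular, $\Theta_j$ is constant.

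Each of the first three terms has modulus at most $C\sqrt{Jp}$. For the first and the third term this follows from $\lambda\le\sqrt J$. For the second we use $\xi^l\in V$, $\|\xi^l\|\le C\sqrt p$ and $\|\Pi_V(g^j-a)\|\le4\sqrt J$. Since $\sqrt{Jp}\le p\sqrt{L/R}$, Lemma 11 yields, for $l\ne j$ and large $R$,

$$\Theta_l(y')-\Theta_j(y)\ge p\left(\tfrac12R^{-1/4}-C\sqrt{L/R}\right)\ge0.$$

Thus $\Theta_l(y')\ge\Theta_j(y)$ for all $l$ and all $y'\in Q_l$. This is inequality (13) for the points $(y',\Gamma_l(y')/C_4)$, with

$$\rho=\frac{\tau\lambda\sqrt J}{C_4\,p}.$$

The inequality is affine in $(y',z')$, so it extends to $K$. Lemma 8 and (6) give the claim.

Finally, let $R<R_0$. Since $q/\sqrt{k(k+\log q)}\ge1/\sqrt2$, it suffices to find a lifting with $E_K(\varepsilon)\le C\varepsilon$. If $p\ge2R_0$, use the construction above with $\lfloor p/R_0\rfloor\le k$ auxiliary variables. If $p<2R_0$, use the regular simplex from Proposition 5. ∎

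Theorems 7 and 12 together prove (2).

**Remark 13.** These liftings give the same bound for outer approximations. The primal algorithm returns a set $\mathcal P_{outer}\supseteq\mathcal P(Y)$ with $\mathcal P_{outer}+\varepsilon e\subseteq\mathcal P(Y)$. The analogue of the outer approximation in [12] is

$$Y_{outer}:=\operatorname{conv}\{y\in B\mid\mathcal P(\{y\})\subseteq\mathcal P_{outer}\}\supseteq Y.$$

All liftings used in the proof of Theorem 12 have the property that $\mathcal P(\{y\})+\varepsilon e\subseteq\mathcal P(Y)$ bounds the distance of $y$ from $Y$ by the stated multiple of $\varepsilon$. This is shown in the proofs of Lemma 8 and Proposition 5, with $Y$ in place of $Y'$. Hence $d_H(Y_{outer},Y)$ obeys the bound of Theorem 12.

## 5 Conclusion

We considered reductions of the convex projection problem for bodies in the unit ball to programs with $q+1$ affine objectives taking values in $[-1,1]$. With at most one auxiliary variable, the linear growth in $q$ of the bound of Löhne, Zhao and Shao cannot be avoided. With $2\le k\le q$ auxiliary variables, the optimal error constant is $q/\sqrt{k(k+\log q)}$ up to absolute factors. Linear additional constraints attain this order, and arbitrary convex constraints cannot improve it.

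## References

[1] M. Alshahrani, Convergence rates for $\ell_p$ norm minimization in convex vector optimization, arXiv:2605.14324, 2026.

[2] Ç. Ararat, F. Ulus, M. Umer, Convergence analysis of a norm minimization-based convex vector optimization algorithm, arXiv:2302.08723, 2023.

[3] J. Bourgain, L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, *Israel J. Math.* 57 (1987).

[4] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[5] A. Yu. Garnaev, E. D. Gluskin, On widths of the Euclidean ball, *Dokl. Akad. Nauk SSSR* 277 (1984).

[6] E. D. Gluskin, A. E. Litvak, Asymmetry of convex polytopes and vertex index of symmetric convex bodies, *Discrete Comput. Geom.* 40 (2008).

[7] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).

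[8] G. Kováčová, B. Rudloff, Convex projection and convex multi-objective optimization, *J. Global Optim.* 83 (2022), arXiv:2103.04076.

[9] G. Kováčová, B. Rudloff, Approximations of unbounded convex projections and unbounded convex sets, arXiv:2310.11403, 2023.

[10] A. Löhne, B. Rudloff, F. Ulus, Primal and dual approximation algorithms for convex vector optimization problems, *J. Global Optim.* 60 (2014).

[11] A. Löhne, B. Weißing, Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming, *Math. Methods Oper. Res.* 84 (2016).

[12] A. Löhne, F. Zhao, L. Shao, On the approximation error for approximating convex bodies using multiobjective optimization, arXiv:2103.06613, 2021.

[13] Yu. Lyubarskii, R. Vershynin, Uncertainty principles and vector quantization, *IEEE Trans. Inform. Theory* 56 (2010).

[14] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).

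[15] L. Shao, F. Zhao, Y. Cong, Approximation of convex bodies by multiple objective optimization and an application in reachable sets, *Optimization* 67 (2018).

[16] D. A. Spielman, N. Srivastava, An elementary proof of the restricted invertibility theorem, *Israel J. Math.* 190 (2012).
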